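# How Many Feasibility Tests Does a Maximal Polymatroidal Flow Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the capacity functions of a polymatroidal flow network with $m$ arcs are integer-valued, are at most a known number $r$ on single arcs, and can be examined only by asking whether a given vector is feasible. Lawler and Martel found a maximal flow with $O(m^4(m+\log r))$ such tests. Later methods reduce the coefficient of $\log r$ to about $m^2$. We give a deterministic polynomial-time algorithm that makes $O(m\log r+m^2\log^2 m)$ tests. We also find the exact coefficient of $\log_2 r$ for every digraph. It is the largest dimension $\kappa$ of the space of source-to-sink flows on an acyclic subgraph: $\kappa\log_2(r/\kappa)$ tests are necessary in the worst case, and $\kappa\log_2 r+O(m^3\sqrt{\log r}+m^4\log m)$ suffice. On a fixed digraph with growing capacities, a maximal flow therefore costs asymptotically one test per bit of the answer.

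*Keywords:* polymatroid, flow network, membership oracle, query complexity, cutting plane, proximity.

## 1. Introduction

Lawler and Martel [13] end their analysis of polymatroidal flows by considering a subroutine that says whether a vector is feasible for a capacity function. This is the polymatroidal counterpart of the independence test for matroids. Suppose there are $m$ arcs and the capacities are integers, at most $r$ on single arcs. Then their Theorem 12.2 obtains a maximal flow with $O(m^4(m+\log r))$ tests. The factor $\log r$ arises because each number their algorithm needs is found by bisection. Yet a flow consists of only $m$ numbers. We ask how many numbers really have to be measured.

The faster methods known to us do not settle this.

- The augmenting path method of Tardos, Tovey and Trick [19] and the push-relabel method of Fujishige and Zhang [6] evaluate fewer exchange capacities. The latter leads to $O(m^3\log r)$ tests.
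- Lee, Sidford and Vempala [14] optimize over a general convex body, with randomization, using a number of membership tests equal to the square of the dimension times logarithmic factors.
- Submodular function minimization needs only $O(m\log m)$ greedy vectors, by work of Jiang [10] and, in strongly polynomial time, of Ene and Nguyen [5]. An exact greedy vector costs $O(m\log r)$ tests, so this gives $O(m^2\log m\log r)$ tests for a minimum cut.

In each case $\log r$ is multiplied by at least $m^2$. We show that the product can be replaced by a sum:
$$O(m\log r+m^2\log^2 m)$$
tests suffice. This improves on the bounds above when $r$ is superpolynomial in $m$, and by a factor of at least order $m$ when $\log r\ge m\log m$. We claim no improvement for polynomially bounded $r$. For matroid intersection, subquadratic algorithms are known [1].

We then determine the leading term exactly. Consider the acyclic subgraphs of the network that are unions of directed paths from source to sink. Let $\kappa$ be the largest value of
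$$(\text{number of arcs})-(\text{number of nodes})+2$$
over these subgraphs. For a fixed digraph with $\kappa\ge1$, the optimal worst-case number of tests of a deterministic algorithm is $(\kappa+o(1))\log_2 r$ as $r\to\infty$. The lower bound holds already for classical arc capacities, so polymatroidal constraints add nothing to the leading term. For the intersection of two polymatroids on $m$ elements we have $\kappa=m$. For a single path we have $\kappa=1$, and the problem is to find the least of several numbers by threshold tests, as studied by Gao et al. [7].

Section 2 fixes the model. Sections 3 and 4 prove a proximity lemma and describe greedy vectors of low precision. Sections 5 through 7 give the first algorithm and its analysis. Section 8 proves the lower bound, and Sections 9 and 10 match it.

## 2. Some Preliminaries

The network has $n$ nodes, $m\ge2$ arcs, a source $s$ and a sink $t$. It has no loops or isolated nodes. The arcs leaving and entering node $j$ form sets $A_j$ and $B_j$. These carry *capacity functions* $\alpha_j$ and $\beta_j$, which are monotone, submodular and zero on the empty set. A nonnegative vector $u$ is *feasible* for a capacity function $\rho$ if $u(X)\le\rho(X)$ for all $X$, where $u(X)=\sum_{e\in X}u(e)$. A *feasible flow* is feasible for every capacity function and is conserved at every node other than $s$ and $t$. Its *value* is $f(A_s)-f(B_s)$, and a *maximal* flow is one of greatest value.

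Throughout, capacity functions are integer-valued and at most $r\ge2$ on single arcs. An algorithm knows the digraph and $r$. A *test* reveals whether one vector is feasible for one capacity function. Our algorithms test only integer vectors. Logarithms are to base 2, and $\chi_X$ is the incidence vector of $X$.

Subdivide each arc $e$ into a tail half $e^-$ and a head half $e^+$, and identify $s$ with $t$. The resulting digraph has a vertex set $V$ of size $N\le3m$ and a set $\bar E$ of $d=2m$ half-arcs. For $y\in\mathbb R^{\bar E}$, let $\partial y\in\mathbb R^V$ be the vector of net inflows.

The tail halves of a set $A_j$ form a *star*, as do the head halves of a set $B_j$. The stars partition $\bar E$, and each carries one capacity function. Let $\rho$ now denote the direct sum of these functions, and put
$$P=\{y\ge0: y(X)\le\rho(X)\text{ for all }X\subseteq\bar E\}.$$
The feasible flows are the points $f\in P$ with $\partial f=0$. Decreasing coordinates toward zero preserves membership in $P$. If a point of $P$ is changed within one star, one test decides whether it is still in $P$.

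For $y\in P$, the *slack* $\sigma_y(X)=\rho(X)-y(X)$ is nonnegative and submodular. Hence
$$\sigma_y(X\cup Y)\le\sigma_y(X)+\sigma_y(Y),\qquad \sigma_y(X\cap Y)\le\sigma_y(X)+\sigma_y(Y).\tag{2.1}$$
Sets of slack zero are *saturated*. They are closed under union and intersection. The next lemma is the usual uncrossing argument, going back to Edmonds [3].

**Lemma 2.1.** *In each star let a family of subsets be given, closed under union and intersection. Consider a consistent system of equations in $g\in\mathbb R^{\bar E}$ that prescribes integer values for $g(X)$ on these families, for some coordinates of $g$, and for some coordinates of $\partial g$. If the solution is unique, it is integral. If the system is homogeneous and its solutions form a line, that line is spanned by a vector with entries $0,\pm1$.*

*Proof:* Add the empty set to each family and take a maximal chain. Call the differences of consecutive members *blocks*. If a member $X$ split the block between consecutive sets $Y\subset Y'$, then $Y\cup(X\cap Y')$ would extend the chain. So every member is a union of blocks, and the equations for the families amount to prescribing integer values of $g$ on the blocks.

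For each block, detach its half-arcs from their common node and attach them to a new vertex. The system now prescribes integer net inflows at some vertices of a digraph and integer values on some arcs. Its matrix is totally unimodular, which gives both assertions. □

Applied to the constraints that hold with equality on a face, the lemma gives the following.

**Corollary 2.2.** *The polytope of feasible flows has integral vertices, and each of its edges is parallel to a vector with entries $0,\pm1$.* □

It is useful to allow any objective $w\cdot f$ with $w\in\mathbb Z^{\bar E}$ and $\|w\|_\infty\le C$, where $C\ge1$. The flow value is such an objective with $C=1$. Let $v^*$ be the maximum of $w\cdot f$ over feasible flows, and call a flow attaining it *optimal*.

## 3. The Proximity Lemma

Put $M=2mC+1$ and $Q=[-M,M]^V$. Define
$$L(y,\pi)=w\cdot y+\pi\cdot\partial y,\qquad \varphi(y)=\min_{\pi\in Q}L(y,\pi)=w\cdot y-M\|\partial y\|_1 .$$

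**Lemma 3.1.** (Proximity Lemma) *For every $y\in P$ there is an optimal flow $f$ with $\|y-f\|_\infty\le v^*-\varphi(y)$.*

*Proof:* Choose an optimal $f$ that minimizes $\|y-f\|_1$. Say that a vector *conforms* to another if each of its nonzero entries has the same strict sign as the corresponding entry of the other. Consider the cone of all $g$ such that

(i) $g(X)\le0$ for each subset $X$ of a star that is saturated by $f$;

(ii) $g$ conforms to $y-f$, and $\partial g$ conforms to $\partial y$.

This polyhedral cone is pointed and contains $y-f$. Hence $y-f=\sum\lambda_ig_i$, where $\lambda_i>0$ and each $g_i$ spans an extreme ray. The sets in (i) on which a given $g_i$ vanishes are closed under union and intersection. By Lemma 2.1 we may take $g_i$ to have entries $0,\pm1$. We claim that
$$M\|\partial g_i\|_1-w\cdot g_i\ge1 .$$

If $\partial g_i\ne0$, this holds because $\|\partial g_i\|_1\ge1$ and $w\cdot g_i\le2mC$. If $\partial g_i=0$, then for small $\lambda>0$ the vector $f+\lambda g_i$ is a feasible flow that is closer to $y$ than $f$ is. It is therefore not optimal, and the integer $w\cdot g_i$ is negative.

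By (ii), $\|\partial y\|_1=\sum\lambda_i\|\partial g_i\|_1$. Thus
$$v^*-\varphi(y)=\sum\lambda_i\bigl(M\|\partial g_i\|_1-w\cdot g_i\bigr)\ge\sum\lambda_i\ge\|y-f\|_\infty .\qquad\square$$

In particular, the maximum of $\varphi$ over $P$ is $v^*$. By the minimax theorem there is a point $\pi^*\in Q$ such that
$$L(y,\pi^*)\le v^*\quad\text{for all }y\in P.\tag{3.1}$$

## 4. Greedy Vectors of Low Precision

An *estimate* is a pair $(p,\Delta)$, consisting of an integer vector and a positive integer, such that $\|p-f\|_\infty\le\Delta$ for some optimal flow $f$. For example, $(0,r)$ is an estimate. Given an estimate, we can run the greedy algorithm of [3] in a box around $p$, where only the leading bits of each step need to be found.

**Lemma 4.1.** *Given an estimate $(p,\Delta)$, a point $\pi\in Q$ and a number $0<\varepsilon\le\Delta$, we can find with $O(m\log(M\Delta/\varepsilon))$ tests an integer vector $y\in P$ such that*
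$$L(y,\pi)\ge v^*-\varepsilon,\qquad\|\partial y\|_1\le8m\Delta .$$

*Proof:* Let $f$ be an optimal flow within $\Delta$ of $p$. Let $l=(p-\Delta)^+$, the positive part being taken coordinatewise. Since $l\le f$, we have $l\in P$. Write $L(y,\pi)=c\cdot y$, so that $\|c\|_\infty\le3M$, and put $h=\varepsilon/(6mM)$.

Start with $y=l$, and take the half-arcs $a$ with $c(a)>0$ in order of nonincreasing $c(a)$. The largest value of $y(a)$ permitted by $y\in P$ and $y(a)\le p(a)+\Delta$ is an integer. By bisection, raise $y(a)$ to an integer at most $h$ below that value. This takes $O(\log(\Delta/h))$ tests.

Let $Y$ be an initial segment of the order, and let $y'$ be the vector just after $Y$ has been processed. For each $a\in Y$, either $y'(a)\ge f(a)-h$, or $a$ lies in a set whose slack under $y'$ is at most $h$. Let $X$ be the union of these sets, one for each of the $k$ elements of the second kind. By (2.1),
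$$f(X)\le\rho(X)\le y'(X)+kh .$$
Outside $Y$ we have $y'=l\le f$, so $f(X\cap Y)\le y'(X\cap Y)+kh$. Adding the elements of $Y-X$ gives, for the final vector $y$,
$$f(Y)-y(Y)\le2mh .$$
Summation by parts shows that the half-arcs with $c(a)>0$ contribute at most $3M\cdot2mh=\varepsilon$ to $c\cdot(f-y)$. The others contribute at most zero. Since $c\cdot f=v^*$, the first inequality follows. The second holds because $\partial y=\partial(y-f)$ and $\|y-f\|_\infty\le2\Delta$. □

## 5. Refinement Algorithm

For a full-dimensional polytope $K\subset\mathbb R^V$, let $\omega(K)$ be the largest volume of an ellipsoid contained in $K$. By a *center* of $K$ we mean the center of an inscribed ellipsoid of volume at least $0.99\,\omega(K)$. We use two facts from the method of inscribed ellipsoids [11,12,18].

(5.1) A center of a polytope given by rational inequalities can be computed in deterministic polynomial time.

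(5.2) If the boundary of a half-space passes through a center of $K$, then the part $K'$ of $K$ in the half-space satisfies $\omega(K')\le0.844\cdot0.99^{-2}\,\omega(K)<0.87\,\omega(K)$.

The algorithm keeps an estimate, a polytope $K$ of potentials, and a set $\mathcal Y$ of points of $P$. The essential feature is that $K$ and $\mathcal Y$ are kept when the estimate improves. No inequality of $K$ is ever measured again or tightened.

**Refinement Algorithm**

*Step 0.* (Initialize) Set $(p,\Delta)=(0,r)$, $K=Q$ and $\mathcal Y=\emptyset$.

*Step 1.* (Find a greedy vector) Put $\varepsilon=\Delta/(256NM)$. Compute a center $\pi$ of $K$, and obtain $y$ from Lemma 4.1.

*Step 2.* (Compute depth) Let $D=L(y,\pi)-\min_{\pi'\in K}L(y,\pi')$. If $D\ge60N\varepsilon$, go to Step 3. Otherwise go to Step 4.

*Step 3.* (Cut) Let $U$ be the least integer multiple of $\varepsilon$ with $U\ge L(y,\pi)+2\varepsilon$. Add the inequality $L(y,\pi')\le U$ to the description of $K$, and add $y$ to $\mathcal Y$. Return to Step 1.

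*Step 4.* (Improve the estimate) Find a point $\bar y$ that maximizes $\varphi$ over the convex hull of $\mathcal Y\cup\{y\}$. Let $p$ be a nearest integer vector to $\bar y$, and replace $\Delta$ by $\lceil\Delta/M\rceil$. If now $\Delta=1$, stop. Otherwise return to Step 1.

A passage from Step 1 through Step 3 is a *cutting round*, and one through Step 4 is an *improving round*. Tests are made only in Step 1, so each round costs $O(m\log M)$ tests. By Lemma 4.1, each inequality added in Step 3 has
$$U\ge v^*+\varepsilon,\tag{5.3}$$
where $\varepsilon$ is the value used in that round.

## 6. Bounding the Number of Rounds

**Lemma 6.1.** *In an improving round that begins with an estimate $(p,\Delta)$, the point $\bar y$ is within $\Delta/(4M)$ of an optimal flow in every coordinate. The round ends with an estimate.*

*Proof:* Let $\pi'\in Q$. If $\pi'\in K$, then
$$L(y,\pi')\ge L(y,\pi)-D\ge v^*-61N\varepsilon .$$
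If $\pi'\notin K$, it violates the inequality of some $y'\in\mathcal Y$, and (5.3) gives $L(y',\pi')>v^*$. By the minimax theorem,
$$\varphi(\bar y)=\min_{\pi'\in Q}\ \max_{y'\in\mathcal Y\cup\{y\}}L(y',\pi')\ge v^*-61N\varepsilon\ge v^*-\frac{\Delta}{4M}.$$
Since $\bar y\in P$, Lemma 3.1 proves the first assertion. The second follows from $\Delta/(4M)+1/2\le\lceil\Delta/M\rceil$. □

**Lemma 6.2.** *The entire computation contains $O(m\log M)$ cutting rounds, whatever the value of $r$. This remains true if, between rounds, the current estimate is replaced by any other estimate.*

*Proof:* Put $\eta=1/(2048\,mNM)$. In every round we have $8m\Delta\eta=\varepsilon$. Let $\pi'\in Q$ satisfy $\|\pi'-\pi^*\|_\infty\le\eta$. By (3.1), Lemma 4.1 and (5.3), each inequality added in Step 3 satisfies
$$L(y,\pi')\le v^*+\eta\|\partial y\|_1\le v^*+\varepsilon\le U .$$
Thus $K$ always contains a cube of side $\eta$. Hence it is full-dimensional, and
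$$\omega(K)\ge(\eta/2M)^N\omega(Q).\tag{6.1}$$

Now consider a cutting round, and let $K^+$ be the polytope it produces. Let $K'$ be the part of $K$ on which $L(y,\cdot)\le L(y,\pi)$. Contract toward a minimizer of $L(y,\cdot)$ in $K$, with ratio $D/(D+3\varepsilon)$. Since $U<L(y,\pi)+3\varepsilon$, this maps $K^+$ into $K'$. By (5.2),
$$\omega(K^+)\le(1+3\varepsilon/D)^N\omega(K')\le e^{1/20}\cdot0.87\,\omega(K)<0.92\,\omega(K).$$
Comparison with (6.1) bounds the number of cutting rounds by $O(N\log(M/\eta))=O(m\log M)$. □

**Theorem 6.3.** *For an integer objective with $\|w\|_\infty\le C$, the refinement algorithm finds a point within $1/4$ of an optimal flow in every coordinate. It makes $O(m\log r+m^2\log^2(mC))$ tests and runs in time polynomial in $m$, $\log r$ and $\log C$.*

*Proof:* There are $\lceil\log r/\log M\rceil$ improving rounds, and the last begins with $\Delta\le M$. By Lemma 6.1, its point $\bar y$ has the required accuracy. There are $O(m\log M)$ cutting rounds, and every round costs $O(m\log M)$ tests.

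The stored vectors are integers of size $O(r)$, and each $U$ is an integer multiple of $1/(256NM)$. Thus $K$ has a description of polynomial length. Steps 2 and 4 are linear programs of polynomial size. □

## 7. Completing the Flow

Now let $w$ be the flow value. We finish with the labeling procedure of [13], and first recall what is needed from it.

Let $f$ be an integral feasible flow. The head of an arc $e$ is *saturated* if $e$ lies in a saturated set for the capacity function at its head. The minimal such set is denoted $H(e)$. The set $T(e)$ is defined likewise at the tail. The procedure gives arcs signs and levels in breadth-first order. Besides $f$ and the list of saturated heads and tails, it needs only two operations to pass from level $\ell$ to level $\ell+1$:

(a) For each "+" arc $e$ at level $\ell$ with saturated head, label the unlabeled arcs in $H(e)$.

(b) Label each unlabeled arc $e$ with saturated tail for which $T(e)$ contains a "−" arc at level $\ell$.

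The procedure either finds a shortest augmenting path or shows that $f$ is maximal and exhibits a minimum arc-partitioned cut [13, Theorems 6.1 and 7.1]. The capacity of the path is a positive integer [13, Theorem 9.1]. The level of an arc, which is its least position on a path of admissible pairs from $s$, does not decrease under these augmentations [13, Lemma 11.1].

The implementation below is the one devised for matroids by Chakrabarty et al. [2] and Nguyen [17].

**Lemma 7.1.** *From an integral feasible flow of value at least $v^*-2m$, an integral maximal flow and a minimum arc-partitioned cut can be found with $O(m^2\log m)$ tests.*

*Proof:* There are at most $2m+1$ runs of the procedure. Path capacities can be found by trying one further unit at a time, with $O(m^2)$ tests in all. In each run, $2m$ tests find the saturated heads and tails.

Suppose the head of $e$ is saturated. Let $Z$ be a set of other arcs entering the same node, each with positive flow. By integrality, $f+\chi_e-\chi_Z$ violates precisely those constraints whose sets are saturated, contain $e$ and avoid $Z$. So this vector is feasible at the head of $e$ if and only if $Z$ meets $H(e)$. In that case, repeated halving of $Z$ finds a member of $H(e)$ with $O(\log m)$ tests. The same holds for $T(e)$.

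Every arc of $H(e)$ other than $e$ has positive flow [13, Lemma 2.3]. Operation (a) therefore costs one test per arc scanned and $O(\log m)$ tests per arc labeled.

For operation (b), keep from run to run a lower bound $\lambda(e)$ on the level of each arc, initially 1. Examine $e$ only if $\lambda(e)\le\ell+1$, taking for $Z$ the "−" arcs at level $\ell$ that have the same tail as $e$. If $e$ is examined and receives no label at level $\ell+1$, raise $\lambda(e)$ to $\ell+2$. This happens $O(m)$ times for each arc over all runs. Every other examination ends with the arc labeled, and so occurs at most once per arc in each run. □

**Theorem 7.2.** *If the capacity functions are integer-valued and at most $r$ on single arcs, an integral maximal flow and a minimum arc-partitioned cut can be found in deterministic polynomial time with $O(m\log r+m^2\log^2m)$ tests.*

*Proof:* The refinement algorithm ends with an estimate $(p,1)$. Put $l=(p-1)^+$. For some maximal flow $f$ we have $f-2\le l\le f$, and so $l\in P$.

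Give each arc $e$ the classical capacity $\min\{l(e^-),l(e^+)\}$. Every cut then has capacity at least $v^*-2m$. An integral maximal flow in this classical network can be computed without tests. It is feasible for the original network and has value at least $v^*-2m$. Apply Lemma 7.1. □

## 8. A Lower Bound

Let $G'$ be an acyclic subgraph that is a union of directed $s$–$t$ paths. Consider the real vectors on its arcs that are conserved at nodes other than $s$ and $t$. They form a space whose dimension is the number of arcs of $G'$, minus its number of nodes, plus 2. The number $\kappa$ of Section 1 is the largest such dimension, and we put $\kappa=0$ if there is no $s$–$t$ path. If the whole network is acyclic and every arc lies on an $s$–$t$ path, then $\kappa=m-n+2$.

**Theorem 8.1.** *Fix a digraph with $\kappa\ge1$. Every deterministic algorithm that computes the maximal flow value, and hence every one that computes a maximal flow, makes at least $\kappa\log(r/\kappa)$ tests on some instance. This holds even for classical integer arc capacities at most $r$, and even if real vectors may be tested.*

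*Proof:* Let $G'$ attain $\kappa$. Its $s$–$t$ paths span the space described above: after adding a large multiple of the sum of all these paths, any vector in the space is nonnegative and so decomposes into paths.

Choose $\kappa$ linearly independent paths, and combine them with integer coefficients between $0$ and $\lfloor r/\kappa\rfloor$. This gives at least $(r/\kappa)^\kappa$ distinct flows. For each such flow $f$, let $I(f)$ be the classical network with capacities $f$, zero outside $G'$. Since no arc of $G'$ enters $s$, the flow $f$ is maximal in $I(f)$.

Suppose the algorithm receives the same answers on $I(f)$ and $I(f')$. A vector is feasible for the capacities $\min\{f,f'\}$ exactly when it is feasible for both $f$ and $f'$. So the algorithm receives the same answers on this third instance too, and the three maximal values agree.

Let $g$ be a maximal flow in the third instance. Then $f-g$ is a nonnegative circulation on the acyclic graph $G'$, whence $f=g$. Likewise $f'=g$. Distinct instances $I(f)$ thus produce distinct sequences of answers, and the bound follows. □

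## 9. Measuring Only $\kappa$ Numbers

To match Theorem 8.1 we first make the optimum unique. Number the arcs $e_1,\dots,e_m$. Given an integer objective $w_0$, let
$$w\cdot f=2^{m+1}\,w_0\cdot f-\sum_{i=1}^m2^if(e_i^-).\tag{9.1}$$

**Lemma 9.1.** *The objective (9.1) has a unique optimal flow $f^*$. It is an integral vertex and is optimal for $w_0$. If $w_0$ is the flow value, the circulations on $\bar E$ supported within the support of $f^*$ form a space of dimension at most $\kappa$.*

*Proof:* Let $g$ be an edge direction with entries $0,\pm1$, as in Corollary 2.2. Then
$$0<\Bigl|\sum2^ig(e_i^-)\Bigr|<2^{m+1}.$$
So $w\cdot g\ne0$, and $w\cdot g>0$ whenever $w_0\cdot g>0$. This proves the first two assertions.

If $w_0$ is the flow value, cancelling flow along a directed cycle, or along a path from $t$ to $s$, preserves feasibility and increases (9.1). Hence the support of $f^*$ in the original network is an acyclic union of $s$–$t$ paths, or is empty. □

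From now on $w_0$ is the flow value, so that $\log M=O(m)$. Write $\sigma$ for $\sigma_{f^*}$, and put
$$\Gamma=d!,\qquad\Lambda=4d^2\Gamma^2 .$$
We use the following consequence of Cramer's rule.

(9.2) If a collection of linear forms on $\mathbb R^{\bar E}$ has coefficients $0,\pm1$ and rank $d$, and each form has absolute value at most $x$ at $g$, then $\|g\|_\infty\le\Gamma x$.

The next procedure receives an estimate $(p,\Delta)$ and a positive integer $\theta\le\Delta$. It tries to produce an estimate with error $\Lambda\theta$. It guesses the saturated sets from coarse tests, measures at most $\kappa$ of them accurately, and checks the outcome.

**Extrapolation Procedure**

*Step 1.* (Guess the saturated sets) Put $l=(p-\Delta)^+$, $R=3d\Delta$ and $Z=\{a:p(a)\le2\Delta\}$. Call a half-arc $a$ *blocked* if $l+R\chi_a\notin P$. For blocked $a$, let $S(a)$ consist of $a$ and all other $b$ in its star such that $l+R\chi_a$ becomes feasible when coordinate $b$ is set to zero.

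*Step 2.* (Choose a basis) Let $W=\{g:\partial g=0,\ g=0\text{ on }Z\}$. Choose blocked half-arcs $a_1,\dots,a_k$, with $k=\dim W$, such that the forms $g(S(a_i))$ are linearly independent on $W$. If this is impossible, report failure.

*Step 3.* (Measure) For each $i$, start from the vector equal to $l$ on $S(a_i)$ and zero elsewhere. By bisection, raise coordinate $a_i$ by an integer at most $\theta$ below the largest feasible increment in $[0,R]$. Let $\mu_i$ be the sum of the coordinates of the resulting vector.

*Step 4.* (Solve) Find $q\in W$ with $q(S(a_i))=\mu_i$ for all $i$. Put $u=(\lfloor q\rfloor-\Gamma\theta)^+$ and $\tau=4d\Gamma\theta$.

*Step 5.* (Verify) Check that

(i) $u\in P$;

(ii) $\|\partial u\|_\infty\le\tau$;

(iii) for each blocked $a$, the restriction of $u$ to $S(a)$, increased by $\tau\chi_a$, is infeasible.

If all three hold, return $(u,\Lambda\theta)$. Otherwise report failure.

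Outside $Z$ we have $f^*>0$, so $k\le\kappa$ by Lemma 9.1. The procedure therefore makes at most
$$\kappa\bigl(\log(R/\theta)+2\bigr)+O(m^2)\tag{9.3}$$
tests. Note also that $f^*-2\Delta\le l\le f^*$.

**Lemma 9.2.** *Any pair returned by the procedure is an estimate.*

*Proof:* Let $X$ be a subset of a star that is saturated by $f^*$, and let $a\in X$. Then $\sigma_l(X)\le2d\Delta<R$. So $l+R\chi_a$ violates the constraint for $X$, and continues to do so when a coordinate outside $X$ is set to zero. Thus $a$ is blocked and $S(a)\subseteq X$.

By (i), (iii) and the monotonicity of $\rho$, there is a set $X_a$ with $a\in X_a\subseteq S(a)$ and $\sigma_u(X_a)<\tau$. The union of these sets over $a\in X$ is $X$. By (2.1),
$$|u(X)-f^*(X)|=\sigma_u(X)\le d\tau .$$
If $f^*(a)=0$, then $a\in Z$ and so $u(a)=0$. By (ii), $\|\partial(u-f^*)\|_\infty\le\tau$.

We have now bounded, at $u-f^*$, the form of every constraint that is tight at $f^*$. These forms have rank $d$, because $f^*$ is a vertex. By (9.2), $\|u-f^*\|_\infty\le\Gamma d\tau=\Lambda\theta$. □

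Call the pair $(\Delta,\theta)$ *regular* if the open interval $(\theta,4d\Delta)$ contains no coordinate of $f^*$ and no slack $\sigma(X)$ of a subset of a star.

**Lemma 9.3.** *If $(\Delta,\theta)$ is regular, the procedure does not fail.*

*Proof:* We follow the steps in order.

*Step 1.* Regularity implies $Z=\{a:f^*(a)\le\theta\}$. In each star let $\mathcal L$ be the family of sets with $\sigma(X)\le\theta$. By (2.1) and regularity, $\mathcal L$ is closed under union and intersection. Its members have $\sigma_l(X)\le\theta+2d\Delta<R$, while all other subsets of the star have $\sigma_l(X)\ge4d\Delta>R$. So $a$ is blocked exactly when it lies in a member of $\mathcal L$.

Let $X$ be the least such member. We claim that $S(a)=X$. Setting a coordinate outside $X$ to zero does not repair the constraint for $X$, so $S(a)\subseteq X$.

Conversely, let $b\in X-\{a\}$. If $f^*(b)\le\theta$, then $\sigma(X-\{b\})\le2\theta$ by monotonicity of $\rho$. This would put $X-\{b\}$ in $\mathcal L$, contrary to minimality. Hence $l(b)\ge4d\Delta-2\Delta\ge R$. Every member of $\mathcal L$ containing $a$ also contains $b$. So setting coordinate $b$ to zero restores feasibility, and $b\in S(a)$.

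*Step 2.* Suppose $g\in W$ and $g(S(a))=0$ for all blocked $a$. A nonempty member of $\mathcal L$ is either one of the sets $S(a)$ or the union of two smaller members. Induction with
$$g(X\cup Y)=g(X)+g(Y)-g(X\cap Y)$$
shows that $g$ vanishes on $\mathcal L$. Thus $g$ satisfies the homogeneous version of every constraint tight at the vertex $f^*$, and $g=0$. The required basis therefore exists.

*Step 3.* By monotonicity, only subsets of $S(a_i)$ containing $a_i$ restrict the increment. The proper ones are outside $\mathcal L$ and have slack greater than $R$. So the largest increment saturates $S(a_i)$. Both $\mu_i$ and $f^*(S(a_i))$ lie between $\rho(S(a_i))-\theta$ and $\rho(S(a_i))$, and hence differ by at most $\theta$.

*Step 4.* Apply (9.2) to $q-f^*$, using the forms that define $W$ and the $k$ measured forms. This gives $\|q-f^*\|_\infty\le\Gamma\theta$. Consequently
$$f^*-3\Gamma\theta\le u\le f^*.$$

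*Step 5.* These inequalities give (i) and (ii). They also give $\sigma_u(S(a))\le\theta+3d\Gamma\theta<\tau$, which implies (iii). □

## 10. The Exact Coefficient

There are exponentially many slacks, but they have only quadratically many orders of magnitude. A closely related fact was used by Goemans, Gupta and Jaillet [8].

**Lemma 10.1.** *There is a collection of at most $d^2$ numbers such that, for every nonempty subset $X$ of a star, some number $c$ in the collection satisfies $c\le\sigma(X)\le d^2c$.*

*Proof:* For $a$ in a star $F$, let $X_a$ minimize $\sigma$ over the subsets of $F$ containing $a$. For $b\in F-\{a\}$, let $X_{ab}$ minimize $\sigma$ over those that contain $a$ and avoid $b$. Take the slacks of all these sets as the collection. For nonempty $X\subseteq F$,
$$X=\bigcup_{a\in X}\Bigl(X_a\cap\bigcap_{b\in F-X}X_{ab}\Bigr).$$
Let $c$ be the largest slack of a set on the right. Each of these sets was chosen from a family containing $X$, so $c\le\sigma(X)$. There are at most $d^2$ of them, so (2.1) gives $\sigma(X)\le d^2c$. □

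**Theorem 10.2.** *If the capacity functions are integer-valued and at most $r$ on single arcs, an integral maximal flow can be found in deterministic polynomial time with at most*
$$\kappa\log r+O\bigl(m^3\sqrt{\log r}+m^4\log m\bigr)$$
*tests. The implied constant is absolute.*

*Proof:* Put
$$B=\bigl\lceil\log(4d^3\Lambda)+\sqrt{\log r}\,\bigr\rceil .$$
Let $I$ be the least nonnegative integer with $\Lambda2^{BI}\ge r$. For $0\le i\le I$, put $\theta_i=2^{B(I-i)}$ and $\Delta_i=\Lambda\theta_i$. Begin with the estimate $(0,\Delta_0)$.

In stage $i=1,\dots,I$, call the extrapolation procedure with $\Delta=\Delta_{i-1}$ and $\theta=\theta_i$. If it fails, perform rounds of the refinement algorithm until the error is at most $\Delta_i$. In either case the stage ends with an estimate $(p,\Delta_i)$, by Lemmas 9.2 and 6.1. The same $K$ and $\mathcal Y$ are kept through all stages.

After stage $I$, run the refinement algorithm until it stops. Its final point $\bar y$ is within $1/4$ of the unique optimal flow $f^*$, which is integral. Rounding gives $f^*$. It remains to count tests.

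*Extrapolations.* We have $I\le1+(\log r)/B$ and $\log(R/\theta)=B+O(m\log m)$. By (9.3), all calls together cost at most
$$\kappa\log r+O\bigl(mB+m^2\log m\,(1+\sqrt{\log r})\bigr).$$

*Improving rounds.* Suppose stage $i$ fails. By Lemmas 9.3 and 10.1, one of $d^2+d$ fixed numbers lies in the open interval
$$(\theta_i/d^2,\ 4d\Delta_{i-1}).$$
These numbers are the collection of Lemma 10.1 and the coordinates of $f^*$. The endpoints of the interval have ratio $4d^3\Lambda2^B\le2^{2B}$, and successive intervals differ by the factor $2^B$. Each number thus accounts for at most two stages, and $O(m^2)$ stages fail.

A failed stage uses at most $\lceil B/\log M\rceil$ improving rounds, which cost $O(mB)$ tests. The improving rounds after stage $I$ also cost $O(mB)$, since $\Delta_I=\Lambda\le2^B$. The total is $O(m^3B)$.

*Cutting rounds.* By Lemma 6.2, these cost $O(m^2\log^2M)=O(m^4)$ tests in all.

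Since $B=O(m\log m+\sqrt{\log r})$, the bound follows. The computation between tests consists of linear algebra and the steps covered by Theorem 6.3. □

**Corollary 10.3.** *Fix a digraph. Let $T(r)$ be the least worst-case number of tests with which a deterministic algorithm finds a maximal flow, for integer-valued capacity functions at most $r$ on single arcs. Then*
$$\lim_{r\to\infty}\frac{T(r)}{\log r}=\kappa .$$
*The limit is the same if only the maximal value is required, or if only classical arc capacities are allowed.*

*Proof:* Combine Theorems 8.1 and 10.2. □

## 11. Concluding Remarks

The refinement algorithm also handles costs. Apply Theorem 6.3 to the perturbation (9.1) of an integer objective bounded by $C$, and round. This finds an integral optimal flow with $O(m\log r+m^2(m+\log C)^2)$ tests.

Several ingredients come from earlier work. Scaling for flows is due to Edmonds and Karp [4], and its combination with proximity theorems was developed by Hochbaum and Shanthikumar [9], among others. Recovering a primal solution as a convex combination of the answers given to a cutting plane method is standard; see Nemirovski, Onn and Rothblum [16] and Lee, Sidford and Wong [15]. Jiang [10] and Ene and Nguyen [5] bound the cuts of a whole computation across successive reductions of dimension, using exact oracle answers. What we add is the pair of Lemmas 6.1 and 6.2, by which cuts measured to $O(\log m)$ bits serve at all finer scales, and the determination of the coefficient $\kappa$.

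We do not claim that the lower-order terms are best possible. It remains to decide whether the term $m^2\log^2m$ in Theorem 7.2 can be made subquadratic, as it can for matroids, and whether $\kappa\log r$ plus a polynomial in $m$ alone is attainable. Theorem 8.1 also leaves open the exact coefficient when only a minimum cut is wanted.

## References

[1] J. Blikstad, J. van den Brand, S. Mukhopadhyay and D. Nanongkai, "Breaking the Quadratic Barrier for Matroid Intersection," Proc. STOC, 2021.

[2] D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla and S. C. Wong, "Faster Matroid Intersection," Proc. FOCS, 2019; arXiv:1911.10765.

[3] J. Edmonds, "Submodular Functions, Matroids, and Certain Polyhedra," in Combinatorial Structures and Their Applications, Gordon and Breach, 1970, 69-87.

[4] J. Edmonds and R. M. Karp, "Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems," J. ACM, 19 (1972) 248-264.

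[5] A. Ene and H. L. Nguyen, "A Faster Strongly Polynomial Time Algorithm for Submodular Function Minimization," arXiv:2610.25403, 2026.

[6] S. Fujishige and X. Zhang, "New Algorithms for the Intersection Problem of Submodular Systems," Japan J. Indust. Appl. Math., 9 (1992) 369-382.

[7] F. Gao, L. J. Guibas, D. G. Kirkpatrick, W. T. Laaser and J. Saxe, "Finding Extrema with Unary Predicates," Algorithmica, 9 (1993) 591-600.

[8] M. X. Goemans, S. Gupta and P. Jaillet, "Discrete Newton's Algorithm for Parametric Submodular Function Minimization," Proc. IPCO, 2017.

[9] D. S. Hochbaum and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization," J. ACM, 37 (1990) 843-862.

[10] H. Jiang, "Minimizing Convex Functions with Rational Minimizers," J. ACM, 70; arXiv:2007.01445.

[11] L. G. Khachiyan, "An Inequality for the Volume of Inscribed Ellipsoids," Discrete Comput. Geom., 5 (1990) 219-222.

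[12] L. G. Khachiyan and M. J. Todd, "On the Complexity of Approximating the Maximal Inscribed Ellipsoid for a Polytope," Math. Programming, 61 (1993) 137-159.

[13] E. L. Lawler and C. U. Martel, "Computing Maximal 'Polymatroidal' Network Flows," Memorandum UCB/ERL M80/52, 1980; Math. Oper. Res., 7 (1982) 334-347. Statement numbers refer to the memorandum.

[14] Y. T. Lee, A. Sidford and S. S. Vempala, "Efficient Convex Optimization with Membership Oracles," Proc. COLT, 2018; arXiv:1706.07357.

[15] Y. T. Lee, A. Sidford and S. C. Wong, "A Faster Cutting Plane Method and Its Implications for Combinatorial and Convex Optimization," Proc. FOCS, 2015.

[16] A. Nemirovski, S. Onn and U. G. Rothblum, "Accuracy Certificates for Computational Problems with Convex Structure," Math. Oper. Res., 35 (2010) 52-78.

[17] H. L. Nguyen, "A Note on Cunningham's Algorithm for Matroid Intersection," arXiv preprint, 2019.

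[18] S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh, "The Method of Inscribed Ellipsoids," Soviet Math. Dokl., 37 (1988) 226-230.

[19] É. Tardos, C. A. Tovey and M. A. Trick, "Layered Augmenting Path Algorithms," Math. Oper. Res., 11 (1986) 362-370.
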